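\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Linear Convergence of the Decentralized ADMM:\\ A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) lets the agents of
a network minimize the sum of their objective functions while talking only
to their neighbors. Shi, Ling, Yuan, Wu, and Yin proved that for smooth,
strongly convex objectives each iteration shrinks the primal-dual error by
an explicit factor. This paper gives a simpler proof of their theorem.
Once the sign of the incoming dual error is reversed, an iteration is
multiplication by a symmetric matrix, and one chain of inequalities bounds
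all of its eigenvalues. The argument needs no descent inequality and no
auxiliary parameter. It gives a better contraction factor than the
original, and it shows that the worst objectives on any network are those
of average consensus.
\end{abstract}

\begin{IEEEkeywords}
ADMM, consensus optimization, linear convergence, symmetric matrices
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} estimation and learning tasks involve data that are
spread over a network with no central node. A common model has $L$ agents
solve
\begin{equation}\label{eq:problem}
\min_{\tilde x\in\mathbb{R}^N}\ \sum_{i=1}^L f_i(\tilde x),
\end{equation}
where $f_i$ is private to agent $i$ and messages travel only along edges.
The ADMM is a standard method for this problem. Its basic guarantee is due
to Shi, Ling, Yuan, Wu, and Yin \cite[Theorem~1]{Shi}: if the $f_i$ are
strongly convex with Lipschitz gradients, then a weighted primal-dual error
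contracts at every iteration, by a factor that is explicit in the graph,
the objectives, and the penalty parameter. We show that this theorem is an
eigenvalue bound for a symmetric matrix, and we prove that bound directly.

\subsection{Our Contributions}

First, we give a new proof of the full theorem. The proof in \cite{Shi}
derives a descent inequality from a three-point identity, bounds the primal
error, bounds the dual error through Young's inequality with a free
parameter $\mu$, and then matches a weighted sum of the two bounds against
the descent terms. We replace these four stages with one observation and
one estimate. The observation is that an iteration is a sign change
followed by a symmetric matrix, so that only eigenvectors need to be
examined. Along an eigenvector the primal and dual errors shrink by the
\emph{same} factor, and nothing is left to balance. The estimate is the
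single line \eqref{eq:chain}. The only tools are the mean value theorem and
the spectral theorem for symmetric matrices.

Second, the simpler argument proves more. Its contraction constant contains
no $\mu$ and is at least the constant of \cite{Shi} for every $\mu$. After
the penalty parameter is tuned, it depends on the square root of the
condition number of the objective instead of on the condition number
itself. The argument also identifies the exact worst case on each network.

\subsection{Related Work}

The proof in \cite{Shi} builds on the centralized analysis of Deng and Yin
\cite{Deng}, and it is the simplest earlier proof of the theorem that we
know. Its scheme, a descent inequality followed by error bounds, reappears
in the survey \cite{Giannakis} and in the analyses of a generalized ADMM
\cite{Maros} and a node-based ADMM \cite{Makhdoumi}. The last of these
already obtains square-root dependence on the condition number for its own
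algorithm. Dirren et al.\ \cite{Dirren} give an operator-theoretic form of
the scheme for primal-dual methods with a positive definite preconditioner.
A different route passes through Douglas--Rachford splitting on the dual
problem. The bounds of Giselsson and Boyd \cite{Giselsson} need a rank
condition that fails here; Ma, Li, and Giannakis \cite{Ma} pursue this
route for networks.

Our proof is closer to the matrix analyses of the ADMM. Erseghe et al.\
\cite{Erseghe2011} study the transition matrix for average consensus, an
approach that \cite{Shi} sets aside as unsuited to general objectives. The
closest work is that of Iutzeler, Bianchi, Ciblat, and Hachem
\cite{Iutzeler}. For quadratic objectives they factor the transition matrix
into a symmetric matrix and a reflection, and they note that the symmetric
factor has norm at most one (equation (18) and the proof of Lemma~6 in
their arXiv version). The factorization that we use is theirs, in other
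coordinates. They go on to study the spectral radius of the nonsymmetric
product, which gives an asymptotic rate. We instead bound the symmetric
factor away from one, which gives a contraction at every step even though
the matrix changes from step to step.

Two further ingredients are borrowed. Writing a difference of gradients
with an averaged Hessian is classical for gradient descent \cite{Polyak}.
Erseghe \cite{Erseghe2019} applies a related linearization to the ADMM,
with bounds in the semidefinite order, and expresses a global rate as a
nonconvex maximization. Our treatment of the eigenvalue equations follows
the method of Rusten and Winther \cite{Rusten} for saddle-point matrices.
No result of these works is assumed below.

\subsection{Paper Organization and Notation}

Section~\ref{sec:admm} recalls the algorithm. Section~\ref{sec:rate} states
the theorem and tunes the penalty parameter, Section~\ref{sec:tight}
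examines tightness, and Section~\ref{sec:end} concludes. The proof of the
main theorem is in the Appendix; it does not use Section~\ref{sec:tune} or
Section~\ref{sec:tight}.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\|u\|_G^2=u^TGu$, $\ran$ for the column space, $[a;b]$ for vertical
stacking, and $\preceq$ for the semidefinite order. Convergence is called
Q-linear if each step multiplies the error by at most a fixed $\rho<1$, and
R-linear if the error is dominated by a Q-linearly vanishing sequence.

\section{The Decentralized ADMM}\label{sec:admm}

This section fixes the setting, which is that of \cite{Shi}.

\subsection{Problem Formulation}

The network is a connected undirected graph with $L\ge2$ vertices and $E$
edges. Each edge gives two opposite arcs, and $\mathcal A$ is the set of
arcs. With one variable $x_i$ per agent and one variable $z_{ij}$ per arc,
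\eqref{eq:problem} becomes
\begin{equation}\label{eq:split}
\min_{x,z}\ f(x):=\sum_{i=1}^L f_i(x_i)
\quad\text{s.t.}\quad x_i=z_{ij},\ \ x_j=z_{ij},\quad (i,j)\in\mathcal A,
\end{equation}
where $x\in\mathbb{R}^{LN}$ and $z\in\mathbb{R}^{2EN}$. Define the
incidence matrices $M_+,M_-\in\mathbb{R}^{LN\times2EN}$ by letting the
$(i,j)$ block of $M_\pm^Tx$ be $x_i\pm x_j$. The constraints then read
$M_-^Tx=0$ and $z=\frac12M_+^Tx$. Let $\sigma_+$ be the largest singular
value of $M_+$ and $\sigma_-$ the smallest nonzero singular value of $M_-$.
Thus $\|M_-b\|\ge\sigma_-\|b\|$ for all $b\in\ran M_-^T$.

\subsection{The Algorithm}

Give the two constraints of arc $(i,j)$ the opposite multipliers
$\beta_{ij}$ and $-\beta_{ij}$. For a penalty parameter $c>0$, the
augmented Lagrangian of \eqref{eq:split} is
\[
f(x)+\langle\beta,M_-^Tx\rangle+\tfrac c4\|M_-^Tx\|^2
+c\,\|z-\tfrac12M_+^Tx\|^2 .
\]
The ADMM minimizes it over $x$, then over $z$, and then updates the
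multipliers, which remain opposite. The result is the iteration analyzed in
\cite{Shi}:
\begin{equation}\label{eq:admm}
\begin{aligned}
z^{k+1}&=\tfrac12M_+^Tx^{k+1},\\
\beta^{k+1}&=\beta^k+\tfrac c2M_-^Tx^{k+1},\\
\nabla f(x^{k+1})+M_-\beta^{k+1}&=cM_+(z^k-z^{k+1}).
\end{aligned}
\end{equation}
We call the starting point \emph{admissible} if $z^0=\frac12M_+^Tx^0$ and
$\beta^0\in\ran M_-^T$. In that case $\beta^k\in\ran M_-^T$ for all $k$.

\section{Convergence Rate Analysis}\label{sec:rate}

We state the contraction theorem in Section~\ref{sec:main} and optimize its
constant in Section~\ref{sec:tune}.

\subsection{Main Theoretical Result}\label{sec:main}

\begin{assumption}\label{ass}
Each $f_i$ is differentiable and $m_{f_i}$-strongly convex with
$m_{f_i}>0$, and $\nabla f_i$ is $M_{f_i}$-Lipschitz.
\end{assumption}

With $m_f=\min_im_{f_i}$ and $M_f=\max_iM_{f_i}$, it follows that for all
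$x$ and $y$
\begin{equation}\label{eq:class}
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge m_f\|x-y\|^2,\qquad
\|\nabla f(x)-\nabla f(y)\|\le M_f\|x-y\| .
\end{equation}
In particular $m_f\le M_f$. Strong convexity makes the iterates well
defined and gives $f$ a unique minimizer $x^*$ on $\ker M_-^T$. The
gradient $\nabla f(x^*)$ lies in $(\ker M_-^T)^\perp=\ran M_-$, and $M_-$
maps $\ran M_-^T$ bijectively onto that space. Hence there are unique $z^*$
and $\beta^*\in\ran M_-^T$ satisfying the optimality conditions
\begin{equation}\label{eq:kkt}
z^*=\tfrac12M_+^Tx^*,\qquad M_-^Tx^*=0,\qquad
\nabla f(x^*)+M_-\beta^*=0 .
\end{equation}
As in \cite{Shi}, put $u=[z;\beta]$ and $G=\diag(cI,\frac1cI)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $c>0$, and set
\begin{equation}\label{eq:delta}
\delta=\min\left\{\frac{4m_f}{c\,\sigma_+^2},\
\frac{\sigma_-^2}{\sigma_+^2+M_f/c}\right\}.
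\end{equation}
From any admissible start, the iterates of \eqref{eq:admm} satisfy, for all
$k\ge0$,
\begin{align}
\|u^{k+1}-u^*\|_G^2&\le\frac1{1+\delta}\,\|u^k-u^*\|_G^2,\label{eq:Q}\\
\|x^{k+1}-x^*\|^2&\le\frac1{2m_f}\,\|u^k-u^*\|_G^2.\label{eq:R}
\end{align}
Thus $u^k\to u^*$ Q-linearly and $x^k\to x^*$ R-linearly.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Theorem~1 of \cite{Shi} asserts \eqref{eq:R} with $1/m_f$ in place of
$1/(2m_f)$, and \eqref{eq:Q} with $\delta$ replaced by
\[
\delta_\mu=\min\left\{\frac{(\mu-1)\sigma_-^2}{\mu\,\sigma_+^2},\
\frac{m_f}{\frac c4\sigma_+^2+\frac\mu cM_f^2\sigma_-^{-2}}\right\}
\]
for any $\mu>1$. It follows from Theorem~\ref{thm:main} because
$\delta_\mu\le\delta$. Indeed, keeping one term at a time in the last
denominator and using $m_f\le M_f$ gives
$\delta_\mu\le4m_f/(c\sigma_+^2)$ and $\delta_\mu M_f/c\le\sigma_-^2/\mu$.
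Adding $\delta_\mu\sigma_+^2\le(1-1/\mu)\sigma_-^2$ to the latter gives
$\delta_\mu(\sigma_+^2+M_f/c)\le\sigma_-^2$.

\subsection{Tuning the Penalty Parameter}\label{sec:tune}

Let $\kappa_f=M_f/m_f$ and $\kappa_{\mathrm G}=\sigma_+/\sigma_-$ be the
condition numbers of the objective and of the graph.

\begin{theorem}\label{thm:tune}
The constant \eqref{eq:delta} is largest at
$c=2m_f\big(\kappa_{\mathrm G}+\sqrt{\kappa_{\mathrm G}^2+\kappa_f}\,\big)
/(\sigma_+\sigma_-)$, where
\begin{equation}\label{eq:tuned}
\delta=\frac{2}{\kappa_{\mathrm G}^2
+\kappa_{\mathrm G}\sqrt{\kappa_{\mathrm G}^2+\kappa_f}} .
\end{equation}
\end{theorem}

\begin{proof}
As $c$ grows, the first entry of \eqref{eq:delta} falls from $\infty$ to
$0$ and the second rises, so the best $c$ makes them equal. There
$c=4m_f/(\delta\sigma_+^2)$, and the second entry gives
$\kappa_{\mathrm G}^2\,\delta\,(1+\kappa_f\delta/4)=1$. The positive root
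is \eqref{eq:tuned}, and the value of $c$ follows.
\end{proof}

The optimized constant of \cite[Theorem~2]{Shi} equals \eqref{eq:tuned}
with $4\kappa_f^2$ in place of $\kappa_f$. On a fixed graph, the guaranteed
number of iterations per digit of accuracy therefore drops from
$O(\kappa_f)$ to $O(\sqrt{\kappa_f})$.

\section{Tightness of the Analysis}\label{sec:tight}

The reduction to a symmetric matrix loses nothing: the best possible
constant in \eqref{eq:Q} is determined by two average consensus problems.

\begin{theorem}\label{thm:worst}
Fix the graph, $c$, $m_f$, and $M_f$. Let $\rho\ge0$ be such that
$\|u^{k+1}-u^*\|_G\le\rho\|u^k-u^*\|_G$ for all $k$ and all admissible
starts when every $f_i$ is $\frac h2\|\cdot\|^2$, both for $h=m_f$ and for
$h=M_f$. Then the same inequality holds for all objectives satisfying
\eqref{eq:class}.
\end{theorem}

\begin{proof}
We use the matrix $S_H$, the vector $v$, and the subspace $\mathcal U$ of
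the Appendix. For the two quadratics, $u^*=0$ and we may take
$H=H_h:=(2h/c)I$. An eigenvector of $S_{H_h}$ in $\mathcal U$ with a
nonzero eigenvalue has its first block in $\ran M_+^T$, so it is the vector
$v$ of an admissible start. Hence the eigenvalues of $S_{H_h}$ on
$\mathcal U$ lie in $[-\rho,\rho]$. For a general objective,
$H_{m_f}\preceq H\preceq H_{M_f}$. Since inversion reverses the order of
positive definite matrices, on $\mathcal U$ we have
$-\rho I\preceq S_{H_{M_f}}\preceq S_H\preceq S_{H_{m_f}}\preceq\rho I$.
\end{proof}

As an example, take two agents joined by an edge. Then $\sigma_\pm^2=4$,
$M_+^TM_-=0$, and $M_+M_+^T+M_-M_-^T=4I$. The nonzero eigenvalues of
$S_{H_h}$ on $\mathcal U$ are $2c/(h+2c)$ and $-h/(h+2c)$, so the largest
constant for which \eqref{eq:Q} holds is
\[
\min\left\{\frac{m_f}{c}+\frac{m_f^2}{4c^2},\
\frac{4c}{M_f}+\frac{4c^2}{M_f^2}\right\}.
\]
Theorem~\ref{thm:main} gives $\min\{m_f/c,\ 4c/(4c+M_f)\}$. The ratio of
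the two tends to one both as $c\to0$ and as $c\to\infty$.

\section{Conclusions}\label{sec:end}

Up to a sign change, each step of the decentralized ADMM acts on the error
as a symmetric matrix. Strong convexity keeps its eigenvalues away from
$1$, while smoothness and connectivity keep them away from $-1$. This
proves the theorem of Shi et al.\ with a better constant. The symmetry
comes from the fact that $\nabla f$ is a gradient. For general strongly
monotone Lipschitz maps our argument does not apply, whereas the descent
argument of \cite{Shi} still does.

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and let $e=x^{k+1}-x^*$. There is a symmetric matrix $H$ with
\begin{equation}\label{eq:H}
\tfrac2c\big(\nabla f(x^{k+1})-\nabla f(x^*)\big)=He,\qquad
\tfrac{2m_f}{c}I\preceq H\preceq\tfrac{2M_f}{c}I .
\end{equation}
If $f$ is $C^2$, take $H=\frac2c\int_0^1\nabla^2f(x^*+te)\,dt$. In general,
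do this for the mollifications of $f$ and take a limit point of the
resulting bounded matrices. This is valid because the mollified gradients
are averages of translates of $\nabla f$, so they satisfy \eqref{eq:class},
and they converge pointwise to $\nabla f$.

\smallskip
\emph{One step is a symmetric matrix.}
Let $a=2(z^k-z^*)$ and $b=\frac2c(\beta^k-\beta^*)$, so that
$\|a\|^2+\|b\|^2=\frac4c\|u^k-u^*\|_G^2$. Let $a',b'$ be the same
quantities at time $k+1$. Subtracting \eqref{eq:kkt} from \eqref{eq:admm}
gives
\begin{equation}\label{eq:err}
a'=M_+^Te,\qquad b'=b+M_-^Te,\qquad He+M_-b'=M_+(a-a').
\end{equation}
Put $K=[M_+^T;M_-^T]$ and $v=[a;-b]$. Substituting the first two equations
into the third shows that \eqref{eq:err} is equivalent to
\begin{equation}\label{eq:S}
(H+K^TK)e=K^Tv,\qquad [a';b']=S_Hv,
\end{equation}
where
\[
S_H=K(H+K^TK)^{-1}K^T-\diag(0,I).
\]
This matrix is symmetric. Both of its terms preserve the subspace
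$\mathcal U=\mathbb{R}^{2EN}\times\ran M_-^T$, which contains $v$. By the
spectral theorem, \eqref{eq:Q} follows once we show that every nonzero
eigenvalue $1/s$ of $S_H$ on $\mathcal U$ has $s^2\ge1+\delta$.

\smallskip
\emph{Its eigenvalues are small.}
Let $[p;q]\in\mathcal U$ be an eigenvector for $1/s$. By the equivalence
just noted, \eqref{eq:err} holds with $(a',b')=(p,q)$, $(a,b)=(sp,-sq)$,
and some vector $y$ in place of $e$. That is,
\[
p=M_+^Ty,\qquad M_-^Ty=(1+s)q,\qquad Cy=-M_-q,
\qquad\text{where } C=H+(1-s)M_+M_+^T .
\]
Suppose that $s^2<1+\delta$, and hence $|s|-1<\delta/2$. Then $C$ is
positive definite, because $(s-1)\sigma_+^2<\delta\sigma_+^2/2\le2m_f/c$.
So $q\ne0$, since otherwise $y=0$ and $p=0$. Now
\begin{equation}\label{eq:chain}
\sigma_-^2\|q\|^2\le\|M_-q\|^2=\|Cy\|^2\le\|C\|\,\langle y,Cy\rangle
=-(1+s)\,\|C\|\,\|q\|^2 .
\end{equation}
This forces $s<-1$, and then it yields the contradiction
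\[
\sigma_-^2\le(|s|-1)\Big(\frac{2M_f}{c}+(|s|+1)\sigma_+^2\Big)
<\delta\Big(\frac{M_f}{c}+\sigma_+^2\Big)\le\sigma_-^2 .
\]
This proves \eqref{eq:Q}.

\smallskip
Finally, \eqref{eq:H} and the first equation of \eqref{eq:S} give
\[
\tfrac{2m_f}{c}\|e\|^2\le\langle e,He\rangle=\langle Ke,\,v-Ke\rangle
\le\tfrac14\|v\|^2=\tfrac1c\|u^k-u^*\|_G^2,
\]
which is \eqref{eq:R}.
\end{proof}

\end{document}
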